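# Online Allocation with Capped Replenishable Budgets: The Price of Unpredictable Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online allocation of $M$ resources when requests are i.i.d., replenishment is adversarial, and storage is capped. Let $\alpha$ be the ratio of the largest per-round allocation to the initial per-round budget, and let $K$ be the ratio of the cap to the initial budget. The known guarantee for this model, due to Yang, Li, Islam and Ren, loses a factor $\alpha$ against the offline optimum. We prove that, for $M\ge2$ and $K\le\alpha^{0.99}$, the optimal factor is
$$\Theta\Big(\ln\alpha+\min\big\{\ln M,\sqrt{\alpha/K}\big\}\Big).$$
For $K=\alpha^{o(1)}$ we also find its leading term. It is $\ln\alpha/\ln\ln\alpha$ for one resource, $\ln\alpha$ for two, and $\ln M+2\ln\alpha$ from three resources up to $\exp(o(\sqrt{\alpha/K}))$. The algorithms need neither concavity nor knowledge of the request distribution. The lower bounds hold even when every request is the same known concave function. The factor $\ln M+2\ln\alpha$ remains attainable, to first order, for adversarial requests if a single number is predicted.

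## 1 Introduction

A data center running on harvested energy, or a plant assembling products from irregularly delivered parts, must decide what to consume before it knows what will arrive. With finite storage, both choices carry a risk. Stock spent now may be missing when a complementary resource arrives, and stock kept now may cause the next delivery to overflow.

Yang, Li, Islam and Ren [1] formulated this as online allocation with replenishable budgets and a budget cap. When both requests and replenishment are adversarial, their algorithm OACP earns a $1/\alpha$ fraction of the optimum, which is best possible. When both are i.i.d., sublinear regret is known for online linear programs [5]. These results leave two basic questions open.

- *What does unpredictable supply cost?* The instances that force the factor $\alpha$ have no replenishment at all [2, 3], so they measure only uncertainty about demand. For stochastic requests and adversarial replenishment, Kang, Liu and Udwani [4] show that a factor $5/4$ is unavoidable. This leaves a gap between a constant and $\alpha$.
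- *What does the cap change?* The factor $\alpha$ is the same for every storage size and every number of resources, so it cannot tell us what either does to the difficulty of the problem.

**Contributions.** We answer both questions with matching bounds, summarized in Table 1 and Theorem 5.2.

| Requests | Resources | Optimal loss factor |
|---|---|---|
| Adversarial [1] | any $M$ | $\alpha$ |
| i.i.d. | $M=1$ | $(1+o(1))\ln\alpha/\ln\ln\alpha$ |
| i.i.d. | $M=2$ | $(1+o(1))\ln\alpha$ |
| i.i.d., or adversarial with one prediction | $M\ge3$, $\ln M=o(\sqrt{\alpha/K})$ | $(1+o(1))(\ln M+2\ln\alpha)$ |
| i.i.d. | $\ln M=\Omega(\sqrt{\alpha/K})$ | $\Theta(\sqrt{\alpha/K})$ |

*Table 1. Adversarial replenishment with $K=\alpha^{o(1)}$. All rows after the first are proved here.*

First, we treat capped storage as a sliding window over the supply and price the lots inside the window. The resulting algorithm, OAEP, loses a logarithmic factor (**Theorem 3.1**). Second, we show that stationary demand allows two improvements on pricing, one for very many resources (**Theorem 4.2**) and one for at most two (**Theorem 4.3**). Third, we show that the cap lets a supply sequence switch parts of a fixed utility function on and off, which gives the matching lower bounds (**Theorem 5.1**).

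One consequence is that the cap can matter exponentially. With unlimited storage the loss is $O(\ln\alpha)$ for any number of resources. With $K=O(1)$ it can be of order $\sqrt\alpha$.

## 2 Problem Formulation

**Notations:** Vector inequalities, minima and positive parts are taken coordinatewise, and scalars stand for constant vectors where needed. We write $x[s,t]=\sum_{\tau=s}^t x_\tau$ and $H_q=\sum_{i=1}^q1/i$.

### 2.1 Model

We use the model of [1], choosing units so that every resource has initial budget $B_1=T$. Every cap equals $KT$, where $K\in[1,\infty]$. The action set is $\mathcal X=[0,\alpha]^M$ with $\alpha\ge2$.

In round $t=1,\dots,T$ the agent sees a utility $f_t$ and a replenishment $\hat E_t\ge0$. It chooses $x_t\in\mathcal X$ subject to
$$B_{t+1}=\min(B_t+\hat E_t,KT)-x_t\ \ge0 .$$
Each $f_t:\mathcal X\to[0,1]$ is upper semicontinuous, with $f_t(0)=0$. We write $F=\sum_tf_t(x_t)$ for the agent's utility and $OPT$ for the offline optimum.

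Let $A_t=T+\hat E[1,t]$. Unrolling the dynamics gives
$$B_{t+1}=\min\Big\{A_t-x[1,t],\ \min_{s\le t}\big(KT+A_t-A_s-x[s,t]\big)\Big\}.$$
Hence a nonnegative sequence respects the budgets, or is *feasible*, if and only if
$$x[s,t]\le C(s,t):=\min(A_s,KT)+A_t-A_s\qquad\text{for all }s\le t. \tag{1}$$
We will often use that $C(s,t)\ge T$ and that the feasible set is convex and downward closed.

### 2.2 Performance Metrics

Unless stated otherwise, each $f_t$ is drawn from a fixed unknown distribution, independently of the past. The replenishment $\hat E_t$ is arbitrary and may depend on the past and on $f_t$.

**Definition 1 (Loss factor).** $\Gamma(M,\alpha,K)$ is the infimum of all $\Gamma$ for which some online algorithm satisfies
$$\mathbb E[OPT]\le\Gamma\,\mathbb E[F]+o(T)$$
uniformly over request distributions and replenishments.

Thus $1/\Gamma$ is the best asymptotic competitive ratio. As in [1], $T\to\infty$ with the other parameters fixed, and error terms in $T$ may depend on those parameters.

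## 3 OAEP: Online Allocation with Expiring-Lot Pricing

### 3.1 Competitive Algorithm Design

Lay the supply of resource $m$ along $[0,\infty)$ in order of arrival, and define the window
$$W_{m,t}=\big[(A_{m,t}-KT)^+,\,A_{m,t}\big].$$
The smallest interval containing $W_{m,s}$ and $W_{m,t}$ has length exactly $C_m(s,t)$. Cut $[0,\infty)$ into *lots* of length $\sqrt T$. A lot is *live* in round $t$ if it lies inside the window.

**Algorithm 1 (OAEP).** The inputs are $v>0$ and $\beta\ge2$. Put $p_0=v/\beta$ and $\kappa=\ln(1+\beta)$. Each lot has a load $u$, initially $0$, and a price $p_0e^{\kappa u/\sqrt T}$. In each round:

1. For each resource $m$, pick a least loaded live lot, and let $\mu_{m,t}$ be its price.
2. If a picked lot has load above $\sqrt T-\alpha$, halt and allocate $0$ from now on.
3. Otherwise choose $x_t\in\arg\max_{x\in\mathcal X}\{f_t(x)-\mu_t^\top x\}$, and add $x_{m,t}$ to the load of the lot picked for $m$.

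**Key insight.** Overflow depends on the agent's decisions, but the windows do not. The agent and the offline optimum can therefore be charged against the same lots, and exponential prices [6, 7] lose only the logarithm of the price range.

### 3.2 Performance Analysis

Let $V=\sum_t\max_xf_t(x)$. We regard $Tv$ as a prediction of $V$ that is allowed to be too large by a factor $\eta\ge1$.

**Theorem 3.1.** *Let $\Lambda=\ln(\eta M\alpha^2)$ and $\beta=(\Lambda+2)\eta M\alpha^2$. Let $\Delta$ be the distance from $V$ to $[Tv/\eta,Tv]$. For every sequence of utilities and replenishments, OAEP is feasible and*
$$OPT\le\big(\Lambda+\ln(\Lambda+3)+2\big)F+\Delta+O(\sqrt T).$$
*For i.i.d. requests no prediction is needed: for every $K$,*
$$\Gamma(M,\alpha,K)\le\ln(M\alpha^2)+\ln\big(\ln(M\alpha^2)+3\big)+2 .$$

The proof is in Appendix A. The range $M\alpha^2$ arises as follows. At price $V/T$, one budget costs as much as all requests together are worth. At the other end, the optimum may consume $M\alpha T$ units while earning only $V/\alpha$, so prices matter down to $V/(M\alpha^2T)$.

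## 4 Beyond Pricing: Using Stationary Demand

### 4.1 Reduction to a Known Concave Utility

Call $g:\mathcal X\to[0,1]$ *regular* if it is continuous, concave and nondecreasing. Then $g(cx)\ge c\,g(x)$ for $c\in[0,1]$. A *planner* is a deterministic online algorithm that is given a regular $g$, observes the replenishments, and produces a feasible sequence $r_t\in\mathcal X$. It *has factor* $\Gamma$ if
$$\sum_tg(z_t)\le\Gamma\sum_tg(r_t)+o(T)$$
uniformly over $g$, the replenishments, and feasible $z\in\mathcal X^T$.

**Lemma 4.1.** *If a planner has factor $\Gamma$, then $\Gamma(M,\alpha,K)\le\Gamma$.*

The proof, in Appendix B, estimates $g$ from a short sample and then follows the planner by dual descent.

### 4.2 Many Resources: Delayed Frames

With stationary demand, the agent can repeat what the optimum did a little later and at a smaller scale. Like OACP+ in [1], our planner defers replenishment to the next frame. Its frames, however, are first equal in length and then shrink.

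**Algorithm 2.** Let
$$n=\max\{1,\lceil\sqrt{\alpha/K}\rceil\},\quad J=\lceil\log_2\alpha\rceil,\quad N=n-1+J,\quad w=\lfloor T/(n2^J)\rfloor .$$
Use $n-1$ frames of length $2^Jw$, then frames of lengths $2^{J-1}w,\dots,2w,w$, and idle afterwards. Let $s_k$ be the first round of frame $k$, and set
$$c_k=\min(A_{s_k},KT),\qquad e_k=\min(A_{s_k}-A_{s_{k-1}},KT),\qquad e_1=0 .$$
Spread the budget $b_k=(c_k/N+e_k)/3$ evenly over frame $k$, truncating allocations at $\alpha$.

**Theorem 4.2.** *For every $M$ and $K$, $\ \Gamma(M,\alpha,K)\le6\big(\sqrt{\alpha/K}+\log_2\alpha+1\big)$.*

The proof is in Appendix C. The square root balances two losses. Dividing a stock among $n$ frames costs a factor $n$. Carrying one frame's consumption, up to $\alpha T/n$, through a store of size $KT$ costs a factor $\alpha/(nK)$.

### 4.3 One or Two Resources: Extension to OAEP+

Now let $n$ be the least integer with $n^n\ge\alpha$, so that $n=(1+o(1))\ln\alpha/\ln\ln\alpha$. For a single resource, simulate $n$ greedy agents, each with its own copy of the store. Agent $i$ consumes $y^i_t$, the smaller of $n^i$ and its available stock. The *layered plan* is
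$$r_t=\min\Big\{\alpha,\ \frac1n\sum_{i=1}^ny^i_t\Big\}.$$
It is feasible by convexity.

**Algorithm 3 (OAEP+, a planner for $M=2$).** Fix $\delta\in(0,1/2)$, and let $r_t$ be the pair of layered plans. Run OAEP with $v=g(\alpha,\alpha)$ and $\beta=32K\alpha/\delta^2$ on the utilities
$$y\mapsto g\big(\delta r_t+(1-\delta)y\big)-g(\delta r_t).$$
If it returns $y_t$, output $\delta r_t+(1-\delta)y_t$. If $v=0$, output $0$.

**Theorem 4.3.** *As $\alpha\to\infty$ with $K=\alpha^{o(1)}$,*
$$\Gamma(1,\alpha,K)\le(1+o(1))\frac{\ln\alpha}{\ln\ln\alpha},\qquad\Gamma(2,\alpha,K)\le(1+o(1))\ln\alpha .$$

The proof is in Appendix D. Very low prices matter only while one resource flows much faster than the other. In those periods the layered plan handles the fast resource, so the price range shrinks from about $\alpha^2$ to about $\alpha$.

## 5 Matching Lower Bounds

**Theorem 5.1.** *The following bounds hold for randomized algorithms, even if all $f_t$ equal one known concave function and the replenishment sequence is drawn in advance from a known distribution.*

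*(a) $\Gamma(M,\alpha,1)=\Omega(\min\{\ln M,\sqrt\alpha\})$.*

*(b) As $\alpha\to\infty$, $\Gamma(M,\alpha,1)\ge(1-o(1))\,\Gamma^*(M,\alpha)$, where*
$$\Gamma^*(M,\alpha)=\begin{cases}\ln\alpha/\ln\ln\alpha,&M=1,\\ \ln\alpha,&M=2,\\ \ln M+2\ln\alpha,&M\ge3\text{ and }\ln M=o(\sqrt\alpha).\end{cases}$$

The proof is in Appendix E. Some resources serve as *gates*. An activity that needs a large amount of a gate can run only while that gate is being replenished, because the cap prevents stockpiling.

With gates we offer one scarce resource a ladder of increasingly valuable uses, which stops at a random rung. The lower rungs take longer and longer, and they yield one term $\ln\alpha$. The upper rungs need more and more of a rarely supplied gate, and they yield a second. Hiding the identity of the scarce resource adds $\ln M$.

**Theorem 5.2 (Main theorem).**

*(a) For $M\ge2$ and $1\le K\le\alpha^{0.99}$, with absolute implied constants,*
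$$\Gamma(M,\alpha,K)=\Theta\Big(\ln\alpha+\min\big\{\ln M,\sqrt{\alpha/K}\big\}\Big).$$
*(b) If $\alpha\to\infty$, $K=\alpha^{o(1)}$ and $\ln M=o(\sqrt{\alpha/K})$, then $\Gamma(M,\alpha,K)=(1+o(1))\,\Gamma^*(M,\alpha)$.*

*Proof.* The upper bounds are Theorems 3.1, 4.2 and 4.3. For the lower bounds we may assume that $\alpha$ is large, since $\Gamma\ge1$. Filling every store in round 1 and rescaling resources by $K$ shows that $\Gamma(M,\alpha,K)\ge\Gamma(M,\alpha/K,1)$. Now apply Theorem 5.1 and monotonicity in $M$. ∎

The results also measure the value of demand forecasts. For $M\ge3$ in the range of part (b), knowing $V$ within a factor $\alpha^{o(1)}$ gives the same first-order worst-case guarantee as knowing every request in advance.

## 6 Related Works

Balseiro, Lu and Mirrokni [2] analyze dual descent for fixed budgets, and Yang et al. [1] extend its adversarial guarantee to capped replenishment. Stochastic replenishment is studied in [5, 13], and replenishment caused by the agent's own actions in [14]. Kang, Liu and Udwani [4] give lossless reductions for uncapped replenishment in the other combinations of stochastic and adversarial inputs, with a condition on delivery size when both are stochastic. They show that none exists in the combination studied here. Our lots resemble their batches, which go back to Feng, Niazadeh and Saberi [15]. The expiry of lots is what accounts for the cap.

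Exponential prices are classical [6, 7]. Lin, Shroff and Srikant [8] use them for routing with renewable batteries, under bounds on request values. Guessing the scale of the optimum is standard for adversarial knapsack problems [12]. Theorem 3.1 adapts these ideas. The main new points are that its leading term is forced by supply uncertainty alone, and that it can be beaten for $M\le2$ and for very large $M$.

For one resource, a refill at an unknown time resembles an unknown horizon. Balseiro, Kroer and Kumar [9] prove nearly matching logarithmic bounds for that problem, and we include $M=1$ mainly for comparison. Lemma 4.1 uses their idea of dual descent with varying targets. Our lower bounds embed two known adversaries into a fixed utility: rising prices from one-way trading [10], and random elimination from load balancing [11, 12].

## 7 Conclusion

We determined how the cost of adversarial replenishment depends on scarcity, storage and the number of resources. Our bounds leave open the leading constant in the square-root regime and the exact order when $K=\alpha^{1-o(1)}$. We have not optimized the sublinear terms in $T$.

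## References

[1] J. Yang, P. Li, M. J. Islam, S. Ren. Online allocation with replenishable budgets: Worst case and beyond. *POMACS* 8(1), 2024.

[2] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1), 2023.

[3] S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65(9), 2019.

[4] S. Kang, Z. Liu, R. Udwani. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812.

[5] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan, Z. Ye. Online linear programming with replenishment. arXiv:2601.14629.

[6] B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.

[7] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

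[8] L. Lin, N. Shroff, R. Srikant. Asymptotically optimal energy-aware routing for multihop wireless networks with renewable energy sources. *IEEE/ACM Transactions on Networking*, 2007.

[9] S. Balseiro, C. Kroer, R. Kumar. Online resource allocation under horizon uncertainty. arXiv:2206.13606.

[10] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[11] Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

[12] T. Kesselheim, S. Singla. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.

[13] K. Asgari, M. Neely. Bregman-style online convex optimization with energy harvesting constraints. *POMACS*, 2020.

[14] E. F. Chiefari, F. E. Stradi, A. Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384.

[15] Y. Feng, R. Niazadeh, A. Saberi. Robustness of online inventory balancing algorithm to inventory shocks. Working paper, 2021.

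# Appendix

## A Proof of Theorem 3.1

Let $P=\sum_t\mu_t^\top x_t$, summed over the rounds before any halt.

**Lemma A.1.** *OAEP is feasible. Moreover, there is $\theta=1+O(T^{-1/2})$, with $\theta\ge1$ and independent of $v$ and of the input, such that:*

*(i) if OAEP halts, then $Tv\le\theta\kappa P$;*

*(ii) if it does not halt, and $z\ge0$ satisfies $z[s,t]\le c\,C(s,t)$ for all $s\le t$, then*
$$\sum_t\mu_t^\top z_t\le p_0\sum_t\|z_t\|_1+c\,\theta\kappa P .$$

*Proof.* No load exceeds the length of its lot. Consumption of resource $m$ in rounds $s,\dots,t$ is charged to lots inside an interval of length $C_m(s,t)$, so (1) holds.

Let $\Phi=\sqrt T\sum_{\text{lots}}(\text{price}-p_0)$. Since $e^a-1\le ae^a$, round $t$ raises $\Phi$ by at most $\kappa e^{\kappa\alpha/\sqrt T}\mu_t^\top x_t$. So the final value satisfies
$$\Phi\le\kappa e^{\kappa\alpha/\sqrt T}P. \tag{2}$$

Every window contains at least $\sqrt T-2$ lots. At a halt, all live lots of some resource have price at least $p_0(1+\beta)e^{-\kappa\alpha/\sqrt T}$. Then $\Phi\ge(1-O(T^{-1/2}))Tv$, and (2) gives (i).

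For (ii), fix a resource $m$ and a level $p>p_0$. Call a lot *expensive* if its final price exceeds $p$. If $\mu_{m,t}>p$, all lots live in round $t$ belong to one maximal run of consecutive expensive lots. That run has $h\ge\sqrt T-2$ lots, and $W_{m,t}$ lies inside the run extended by one lot at each end.

Let $s$ and $s'$ be the first and last rounds associated with the run. Then $z_m[s,s']\le c\,C_m(s,s')\le c(h+2)\sqrt T$. Summing over runs,
$$\sum_{t:\ \mu_{m,t}>p}z_{m,t}\le c\,\frac{\sqrt T}{\sqrt T-2}\cdot\sqrt T\cdot\#\{\text{expensive lots of }m\}.$$
Integrate over $p>p_0$, sum over $m$, and apply (2). ∎

**Proof of Theorem 3.1.** Comparing $x_t$ with $0$ shows that $P\le F$. If OAEP halts, then $OPT\le V\le Tv+\Delta\le\theta\kappa F+\Delta$.

Otherwise let $x^*$ be an offline optimum and put $\lambda=\Lambda+2$. By the choice of $x_t$, Lemma A.1(ii), and $\kappa\ge1$,
$$OPT\le F-P+\sum_t\mu_t^\top x_t^*\le\theta\kappa F+p_0M\alpha T\le\theta\kappa F+\frac{V+\Delta}{\lambda\alpha}.$$
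The initial budget can fully serve the best $\lfloor T/\alpha\rfloor$ requests, so $V/\alpha\le OPT+1$. Rearranging,
$$OPT\le\frac{\lambda}{\lambda-1}\theta\kappa F+\Delta+1 .$$
Since $\kappa\le\Lambda+\ln(\Lambda+3)\le2(\lambda-1)$ and $F\le T$, the first claim follows.

For i.i.d. requests, idle during the first $\lceil\sqrt T\rceil$ rounds and treat their utilities as zero. This changes $OPT$ and $V$ by $O(\sqrt T)$. Take $\eta=1$, and let $v$ be $1/T$ plus the sample mean of $\max f_t$ over those rounds. Then $\mathbb E\Delta=O(T^{3/4})$. ∎

## B Proof of Lemma 4.1

Put $\varepsilon=T^{-1/5}$, $\ell=\lceil\varepsilon^{-3}\rceil$ and $Q=[0,2/\varepsilon]^M$. Take $T$ large enough that $3\alpha\ell\le\varepsilon T$. Divide the rounds into blocks of length $\ell$, ignoring an incomplete last block at a cost of $O(\ell)$. Define
$$\psi_t(\mu)=\max_{x\in\mathcal X}\{f_t(x)-\mu^\top x\},\qquad\psi=\mathbb E\psi_t,\qquad g(r)=\min_{\mu\in Q}\{\psi(\mu)+\mu^\top r\}.$$
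The function $g$ is regular. Let
$$\Delta_k=\sup_{\mu\in Q}\Big|\sum_{t\in\text{block }k}\big(\psi_t(\mu)-\psi(\mu)\big)\Big|.$$
Each $\psi_t$ takes values in $[0,1]$ and is $\alpha$-Lipschitz in the $\ell_1$ norm. Hoeffding's inequality on a grid of mesh $1/T$ therefore gives $\mathbb E\Delta_k=O(\sqrt{\ell\ln T})$.

**The benchmark.** Let $\bar z_t$ be the average of the offline optimum over the block containing $t$. Since $f_t(x)\le\psi_t(\mu)+\mu^\top x$ for every $\mu\in Q$, the optimum earns at most $\ell g(\bar z_t)+\Delta_k$ in block $k$. Averaging changes the consumption of any interval by at most $2\alpha\ell\le\varepsilon T$, so $z=\bar z/(1+\varepsilon)$ is feasible. Thus
$$\mathbb E[OPT]\le\mathbb E\sum_tg(z_t)+o(T). \tag{3}$$

**The algorithm.** Idle in block 1. Define $\hat g$ like $g$, with $\psi$ replaced by the mean of $\psi_t$ over that block. Then $\hat g$ is regular and $\|\hat g-g\|_\infty\le\Delta_1/\ell$. Simulate the planner for $\hat g$ from round 1, and let $\bar r_k$ be its average output in block $k$.

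In block $k+1$, use the target $\rho=(1-4\varepsilon)\bar r_k+\varepsilon$. Start from $\mu=0$ and play
$$x_t\in\arg\max_{x\in\mathcal X}\{f_t(x)-\mu_t^\top x\},\qquad\mu_{t+1}=[\mu_t+\varepsilon(x_t-\rho)]^+ .$$

**Feasibility.** We have $\mu_t^\top x_t\le1$. So if $\mu_{m,t}\ge1/\varepsilon$, then $x_{m,t}\le\varepsilon\le\rho_m$ and that price does not rise. Hence $\mu_t\in Q$ throughout. Telescoping the update shows that block $k+1$ consumes at most
$$\ell\rho+2/\varepsilon^2\le(1-4\varepsilon)\ell\bar r_k+3\varepsilon\ell .$$
Among the blocks meeting $[s,t]$, all but three have their predecessor inside $[s,t]$. Therefore
$$x[s,t]\le(1-4\varepsilon)C(s,t)+3\varepsilon T+3\alpha\ell\le C(s,t).$$

**Utility.** Expanding $\|\mu_{t+1}\|_2^2$ and summing over the block gives $\sum_t\mu_t^\top(x_t-\rho)\ge-\varepsilon M\alpha^2\ell/2$. Also
$$f_t(x_t)=\psi_t(\mu_t)+\mu_t^\top\rho+\mu_t^\top(x_t-\rho),$$
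and $f_t$ is independent of $(\mu_t,\rho)$. So the block earns at least $\ell\,\mathbb Eg(\rho)-O(\varepsilon\ell)$ in expectation. By concavity, $\mathbb EF\ge\mathbb E\sum_tg(r_t)-o(T)$.

The planner's guarantee for $\hat g$ holds on every sample path, and $T\,\mathbb E\|\hat g-g\|_\infty=o(T)$. Combining these facts with (3) proves the lemma. ∎

## C Proof of Theorem 4.2

**Feasibility.** Let frames $k,\dots,k'$ meet $[s,t]$. Each of them has $c_j\le\min(A_t,KT)\le C(s,t)$, so the terms $c_j/N$ sum to at most $C(s,t)$. Next, $e_k\le\min(A_s,KT)\le C(s,t)$. If $k'>k$, then $e_{k+1}\le\min(A_s,KT)+A_{s_{k+1}}-A_s$, and telescoping gives $e_{k+1}+\dots+e_{k'}\le C(s,t)$. Adding the three bounds and dividing by 3 gives (1).

**Utility.** Extend $g$ by $g(x)=g(\min(x,\alpha))$, and set $G(d,b)=d\,g(b/d)$. This function is homogeneous of degree one and nondecreasing in both arguments. By Jensen's inequality, $d$ rounds with total consumption $b$ earn at most $G(d,b)$. In frame $k$, of length $d_k$, the planner earns $F_k=G(d_k,b_k)$.

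Fix a feasible $z\in\mathcal X^T$, a frame $k<N$, and a resource. If $A_{s_{k+1}}-A_{s_k}\le KT$, then by (1) $z$ consumes at most $c_k+e_{k+1}$ in frame $k$. Otherwise it consumes at most $\alpha T/n\le nKT=ne_{k+1}$. Both amounts are at most $3Nb_{k+1}$. Since $d_k\le2d_{k+1}$, the sequence $z$ earns at most $3NF_{k+1}$ in frame $k$.

Frame $N$ and the idle rounds together contain at most $2T/\alpha+O(1)$ rounds. There $z$ earns at most $G(2T/\alpha,2T)+O(1)$. This is at most $6NF_1+O(1)$, because $b_1\ge T/(3N)$ and $d_1\ge T/(2n)-O(1)$.

So the planner has factor $6N$, and $N\le\sqrt{\alpha/K}+\log_2\alpha+1$. Apply Lemma 4.1. ∎

## D Proof of Theorem 4.3

**Lemma D.1.** *Consider one resource, its layered plan $r$, and a feasible $z\in[0,\alpha]^T$.*

*(i) For every regular $h$, $\ \sum_th(z_t)\le n\sum_th(r_t)$.*

*(ii) Every interval $I$ of rounds has a subset $U$ such that $\sum_{I\setminus U}z_t\le2KT$ and, for every regular $h$, $\ \sum_Uh(z_t)\le2n\sum_Ih(r_t)$.*

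*Proof.* A regular $h$ has the form $h(x)=h(0)+\int\min(x,\lambda)\,d\nu(\lambda)$ for a nonnegative measure $\nu$ on $(0,\alpha]$. It therefore suffices to treat the functions $\min(\cdot,\lambda)$. Write
$$Z(\lambda)=\sum_I\min(z_t,\lambda),\qquad Y(\lambda)=\sum_I\min(r_t,\lambda).$$

For $\lambda\in[1,\alpha]$, pick $i$ with $n^{i-1}\le\lambda\le n^i$. Then $\min(r_t,\lambda)\ge y^i_t/n$. We compare greedy agent $i$ with the feasible sequence $z'_t=\min(z_t,\lambda)$, using the stock-gap potential from the robustness proof in [1].

Let $D_t$ be the positive part of the stock of $z'$ minus the stock of agent $i$, after round $t$. Replenishment cannot increase this gap. If $y^i_t\ge z'_t$, consumption increases it by at most $y^i_t-z'_t$. If $y^i_t<z'_t$, agent $i$ has emptied its store, and consumption decreases the gap by $z'_t-y^i_t$. In both cases $z'_t-y^i_t\le D_{t-1}-D_t$. Summing over $I$,
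$$Z(\lambda)\le nY(\lambda)+KT\qquad(1\le\lambda\le\alpha), \tag{4}$$
and the term $KT$ is absent if $I$ starts in round 1.

This proves (i) for $\lambda\ge1$. Applying that case to the constant sequence $1$ gives $Y(1)\ge T/n$ for $I=[1,T]$. For $\lambda<1$ we then have $Z(\lambda)\le\lambda T\le n\lambda Y(1)\le nY(\lambda)$.

For (ii), take $U=\emptyset$ if $Z(\alpha)\le2KT$. Otherwise choose $\lambda^*$ with $Z(\lambda^*)=2KT$; necessarily $\lambda^*\ge2$. Let $U=\{t\in I:z_t>\lambda^*\}$, so that $\sum_{I\setminus U}z_t\le2KT$. For $\lambda\ge\lambda^*$, (4) gives $Z(\lambda)\le2nY(\lambda)$. For $\lambda<\lambda^*$,
$$\sum_U\min(z_t,\lambda)=\lambda|U|\le\frac{\lambda}{\lambda^*}Z(\lambda^*)\le2n\frac{\lambda}{\lambda^*}Y(\lambda^*)\le2nY(\lambda).\qquad∎$$

**Proof of Theorem 4.3.** For $M=1$, combine Lemmas D.1(i) and 4.1.

For $M=2$, OAEP+ is feasible by convexity. Let $F$ be its utility under $g$, let $z$ be an offline optimum for $g$ with value $OPT$, and let $P=\sum_t\mu_t^\top y_t$. Again $P\le F$. If OAEP halts, Lemma A.1(i) gives $OPT\le Tv\le\theta\kappa F$. Assume now that it does not halt. Then $F-P=\sum_t\sigma_t$, where
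$$\sigma_t=\max_{y\in\mathcal X}\big\{g(\delta r_t+(1-\delta)y)-\mu_t^\top y\big\}\ge0 .$$

*Step 1: Partition the rounds.* Close an interval as soon as $z$ has consumed at least $\delta T$ of both resources in it. Let $N$ be the number of intervals, including a possibly unfinished last one. In each interval some resource, called *slow*, has consumption at most $\delta T+\alpha\le2\delta T$. Call the other one *fast*.

Each finished interval has at least $\delta T/\alpha$ rounds. Consider the sequence that plays $(\alpha,\alpha)$ in $\lfloor\delta T/(2\alpha)\rfloor$ rounds of each finished interval, and $0$ elsewhere. It consumes at most $z[s,t]/2+\delta T\le C(s,t)$ in $[s,t]$, so it is feasible. A single such burst is always feasible. Hence, for large $T$,
$$OPT\ge\frac{Nv\delta T}{8\alpha}. \tag{5}$$

*Step 2: Bound one interval $I$.* Say resource 1 is fast. Let $\bar\mu=\max_{t\in I}\mu_{2,t}$ and
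$$h(x)=\max_{0\le y\le\alpha}\big\{g(x,(1-\delta)y)-\bar\mu y\big\}.$$
This function is regular, and $\sigma_t\ge h(\delta r_{1,t})\ge\delta h(r_{1,t})$ on $I$. Take $U$ from Lemma D.1(ii) for resource 1. Then
$$(1-\delta)g(z_t)\le\begin{cases}\sigma_t+\mu_{1,t}z_{1,t}+\bar\mu z_{2,t},&t\in I\setminus U,\\ h(z_{1,t})+\bar\mu z_{2,t},&t\in U.\end{cases}$$
Moreover, $\sum_Uh(z_{1,t})\le(2n/\delta)\sum_I\sigma_t$.

*Step 3: Sum over intervals.* Modify $z$ in every interval by deleting its fast consumption on $U$ and moving all its slow consumption to a round where the slow price is largest. Call the result $\tilde z$. Step 2 gives
$$(1-\delta)OPT\le(1+2n/\delta)(F-P)+\sum_t\mu_t^\top\tilde z_t .$$
Only two intervals can straddle the ends of $[s,t]$, so $\tilde z[s,t]\le(1+4\delta)C(s,t)$. Also $\sum_t\|\tilde z_t\|_1\le4KNT$. By (5) and the choice of $\beta$, we get $p_0\sum_t\|\tilde z_t\|_1\le\delta\,OPT$. Lemma A.1(ii) now yields
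$$(1-2\delta)OPT\le(1+2n/\delta)(F-P)+(1+4\delta)\theta\kappa P .$$

Choose $\delta=(\ln\ln\alpha)^{-1/2}$. Then $n/\delta=o(\ln\alpha)$ and $\kappa=(1+o(1))\ln\alpha$. Since $0\le P\le F$, the planner has factor $(1+o(1))\ln\alpha$. Apply Lemma 4.1. ∎

## E Proof of Theorem 5.1

### E.1 Jobs and gates

Measure time, resources and utility in units of $T$. The horizon is then $1$, and every store has capacity $1$ and starts full. We may round $\alpha$ down to an integer. All stage lengths below are rational, and $T$ ranges over multiples of their denominators.

A *job* $j$ has a value $w_j$, a duration $d_j$, and a nonzero resource bundle $a_j\le\alpha d_j$. A finite set of jobs defines the utility
$$f(x)=\max\Big\{\sum_jy_j\frac{w_j}{d_j}\ :\ y\ge0,\ \sum_jy_j\le1,\ \sum_jy_j\frac{a_j}{d_j}\le x\Big\}.$$
It is continuous, concave and nondecreasing, with $f(0)=0$. We use it in every round. Dividing by a constant brings its range into $[0,1]$ without changing any ratio.

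An allocation can thus be viewed as running jobs fractionally. An amount $\xi$ of job $j$ takes time $\xi d_j$, uses $\xi a_j$, and earns $\xi w_j$. In any period, total job time is at most the period's length, and the consumption of a resource is at most $1$ plus its supply in that period.

We construct random replenishment sequences, with bounds on expected utilities that do not depend on $T$. By averaging over an algorithm's random choices, it suffices to bound deterministic algorithms.

**Selectors.** Suppose each job carries one of $Z\ge2$ labels. Give the labels binary codewords of length $B=\lceil16\ln Z\rceil$ at pairwise distance at least $B/4$. Random codewords work with positive probability, since a given pair fails with probability at most $e^{-B/8}\le Z^{-2}$.

Create $2B$ gate resources, one for each position and bit. In a *selector of weight $\omega$*, each job additionally needs $\omega$ units of each of the $B$ gates matching its codeword. To *select* a label during a stage, supply its gates at rate $\alpha$ and give the other gates nothing.

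The unsupplied gates hold at most $B$ units in total, and each unit of a job with another label uses at least $\omega B/4$ of them. Therefore:

> **(S)** During the stage, the total amount of jobs run with other labels is at most $4/\omega$.

### E.2 Elimination

Fix $q\ge2$ and create $q^k$ resources, called *leaves*, indexed by $\{1,\dots,q\}^k$. A uniformly random leaf, the *survivor*, is revealed one coordinate at a time. For each coordinate, the $q-1$ wrong values are eliminated in uniformly random order, one at the end of each stage. There are $N_0=k(q-1)$ stages.

Consider a history after which $r\ge2$ candidates remain for the current coordinate. For each candidate, create a job of value $1/r$, labelled by that history. It uses one unit of every leaf that agrees with the revealed coordinates and with the candidate. Its duration is the length of a stage.

Each stage selects the label of the actual history. There are at most $2q^{N_0}$ histories, including complete ones, so the selector has $O_q(k)$ gates. Leaves are not replenished during elimination.

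In each stage the offline agent runs the job of the candidate about to be eliminated. These jobs use disjoint sets of leaves and avoid the survivor. They earn $k(H_q-1)$ in total.

Given the history, a selected job uses the survivor with probability $1/r$, which equals its value. Hence:

> **(E)** The online agent's expected utility from selected jobs equals the expected amount of the survivor that these jobs consume.

For $1\le N_0\le\alpha$, take stage length $1/N_0$ and $\omega=\alpha/N_0$. Job values are at most $1/2$, so (S) and (E) give
$$\Gamma(M,\alpha,1)\ge\frac{k(H_q-1)}{1+2N_0^2/\alpha}\qquad\text{whenever }M\ge q^k+O_q(k). \tag{6}$$

For large $M$, part (a) follows by taking $q=2$ and $k=\min\{\lfloor\sqrt\alpha\rfloor,\lfloor\log_2M\rfloor-1\}$. For bounded $M$ it follows from $\Gamma\ge1$.

### E.3 Ladders and repeated episodes

Fix a rational $\gamma>1$ and an integer $N$. For each complete elimination history and each *rung* $j=0,\dots,N-1$, create a job with that label, value $\gamma^j$ and duration $d_j$. It uses one unit of that history's survivor, together with amounts of at most two further gates, specified later. If $k=0$, there is one leaf, and there are no elimination stages or selector gates.

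An *episode* proceeds as follows.

1. Refill all leaves and run the elimination.
2. Draw $J\in\{0,\dots,N-1\}$ independently, with $\Pr(J\ge j)=\gamma^{-j}$.
3. Run ladder stages $0,\dots,J$. Stage $j$ lasts $d_j$ and selects the complete history. It supplies, at a constant rate, exactly the amounts of the further gates that rung $j$ needs.

Independent episodes follow one another until time $1$. Let $D<1$ bound the length of an episode, and let $\bar d$ be its mean. By Wald's identity, the expected number of episodes starting before time $t$ lies in $[t/\bar d,(t+D)/\bar d]$. Denote it by $U$ for $t=1$.

Every episode starting before $1-D$ is completed. In it, the offline agent plays the elimination as above and runs rung $J$ in stage $J$. Note that $\mathbb E\gamma^J\ge N(1-1/\gamma)$.

Call the online agent's utility *intended* if it comes from selected jobs in an elimination stage, or from selected jobs of rung at most $j$ in ladder stage $j$. Call all other utility *leakage*, and let $\mathcal L$ be its expected total.

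Condition on earlier episodes and on the elimination history. The amount $\xi_j$ of the survivor consumed in stage $j$, if that stage is reached, is then fixed. Considering the case $J=N-1$ shows that $\sum_j\xi_j$ is at most the amount left after elimination. The expected intended utility of the ladder is at most $\sum_j\gamma^{-j}\gamma^j\xi_j=\sum_j\xi_j$.

Together with (E), this bounds the expected intended utility of an episode by $1$. The bound also covers a truncated episode, in which we regard the agent as idle after time $1$. Hence $\mathbb EF\le U+\mathcal L$, and
$$\Gamma\ge\frac{1-D}{1+D}\cdot\frac{k(H_q-1)+N(1-1/\gamma)}{1+\mathcal L/U}. \tag{7}$$

Leakage of at most $\zeta\gamma^j$ in each ladder stage $j$ contributes at most $N\zeta$ to $\mathcal L/U$. It remains to choose ladders with $D=o(1)$ and $\mathcal L/U=o(1)$. Fix $\epsilon\in(0,1)$.

### E.4 One resource

Let $L=\ln\alpha/\ln\ln\alpha$. Take $k=0$, no gates, and
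$$\gamma=\lceil\ln L\rceil,\qquad R=\gamma^2\lceil L\rceil,\qquad N=\lfloor(1-\epsilon)L\rfloor,\qquad d_j=R^j/\alpha .$$
Then $D\le R^N/\alpha=\alpha^{-\epsilon+o(1)}$. The value per unit of time falls by a factor $R/\gamma$ from each rung to the next. So higher rungs earn at most $\gamma^{j+1}/R$ in stage $j$, and $\mathcal L/U\le1/\gamma$. Now (7) gives $\Gamma\ge(1-\epsilon-o(1))L$. Let $\epsilon\to0$.

### E.5 Two resources

From now on $\gamma\in(1,2)$ is fixed. Put
$$n=\Big\lfloor(1-\epsilon)\frac{\ln\alpha}{\ln\gamma}\Big\rfloor,\qquad b=\lceil\sqrt n\rceil,\qquad R=n^2,\qquad S=(\gamma R)^b=\alpha^{o(1)} .$$
Write each $j\in\{0,\dots,n-1\}$ as $j=ib+h$ with $0\le h<b$, and call $i$ its *group*. Define a coarse scale and a fine scale:
$$c_j=\gamma^jR^i\le\gamma^jS,\qquad\phi_j=(\gamma R)^h\le S .$$
For $j<j'$ they satisfy
$$\frac{\gamma^{j'}}{\phi_{j'}}\le\frac1R\frac{\gamma^j}{\phi_j}\ \ \text{within a group},\qquad\frac{\gamma^{j'}}{c_{j'}}\le\frac1R\frac{\gamma^j}{c_j}\ \ \text{across groups}. \tag{8}$$

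Take $k=0$ and $N=n$. Rung $j$ has duration $d_j=Sc_j/\alpha$ and needs $\phi_j$ units of a gate $\mathsf G$. We call these the *low rungs*. They satisfy $a_j\le\alpha d_j$, and their total duration is at most $nS^2\gamma^n/\alpha=o(1)$.

In stage $j$, at most $1+\phi_j\le2\phi_j$ units of $\mathsf G$ are available. By (8), higher rungs of the same group earn at most $2\gamma^j/R$. Rungs of later groups are limited by time, and by (8) they earn at most $\gamma^j/R$.

So $\mathcal L/U\le3n/R=o(1)$, and (7) gives $\Gamma\ge(1-o(1))\,n(1-1/\gamma)$. Since $(1-1/\gamma)/\ln\gamma\to1$ as $\gamma\to1$, letting $\gamma\to1$ and $\epsilon\to0$ proves the case $M=2$.

### E.6 Three or more resources

Fix $q$. Choose the largest $k\ge0$ for which the leaves, the selector and two further gates fit into $M$ resources. Then $k=\log_qM-O_q(1)$. By passing to subsequences, we may assume that $\ln M/\ln\alpha$ either tends to infinity or stays bounded.

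In the first case $N_0^2/\alpha\to0$, because $\ln M=o(\sqrt\alpha)$. The claim then follows from (6), since $(H_q-1)/\ln q\to1$ as $q\to\infty$.

In the second case $N_0=O(n)$. Use elimination stages of length $R/\alpha$, a selector of weight $R$, and $N=2n$ rungs. The first $n$ are the low rungs of E.5. For $0\le j<n$, the *high rung* $n+j$ has duration $\phi_j/(RS)$ and needs $Rc_j$ units of a new gate $\mathsf G'$. Thus time and gate exchange the coarse and fine roles.

High rungs consume each resource at rate at most $R^2S^2\gamma^n\le\alpha$, for large $\alpha$. The other jobs also satisfy $a_j\le\alpha d_j$, since $R\le S$. Both the maximum episode length and $\gamma^n\bar d$ are at most
$$\frac{\gamma^nN_0R}{\alpha}+\frac{nS^2\gamma^n}{\alpha}+\frac nR=o(1).$$
In particular $U\ge1/\bar d\ge\gamma^n$. All leakage falls into one of four classes.

1. *High rungs run outside high stages.* These earn at most $\gamma^n/R$ per unit of $\mathsf G'$. That gate is supplied only in high stages, so at most one unit is used in each maximal period without a high stage. The expected number of such periods is at most $1+U\gamma^{-n}$. This class contributes at most $(\gamma^n+U)/R\le2U/R$ to $\mathcal L$.

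2. *Other leakage in an elimination stage.* By (S), unselected elimination jobs earn at most $4/R$. Low rungs earn at most $\alpha/S$ per unit of time, hence at most $R/S\le1/R$ in the stage.

3. *Unselected jobs of value at most $\gamma^j$ in ladder stage $j$.* By (S), these earn at most $4\gamma^j/R$.

4. *Higher low rungs in a low stage, or higher high rungs in a high stage, with any label.* In low stage $j$ these earn at most $3\gamma^j/R$, as in E.5. In high stage $n+j$, time and (8) limit the same group to $\gamma^{n+j}/R$. At most $2Rc_j$ units of $\mathsf G'$ are available, so (8) limits later groups to $2\gamma^{n+j}/R$.

Altogether $\mathcal L/U\le(2+5N_0+14n)/R=o(1)$. By (7),
$$\Gamma\ge(1-o(1))\Big(\frac{H_q-1}{\ln q}\,\ln M+2(1-\epsilon)\,\frac{1-1/\gamma}{\ln\gamma}\,\ln\alpha\Big).$$
Letting $q\to\infty$, $\gamma\to1$ and $\epsilon\to0$ completes the proof. ∎
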